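\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rh}[1]{\overrightarrow{#1}}
\newcommand{\lh}[1]{\overleftarrow{#1}}
\newcommand{\bl}{\square}
\newcommand{\fin}{{\dashv}}
\newcommand{\BOS}{\mathsf{BOS}}
\newcommand{\EOS}{\mathsf{EOS}}
\newcommand{\STOP}{\mathsf{STOP}}
\DeclareMathOperator{\word}{word}

\title{Towards a Simple Account of Multi-Round Language Model Reasoning:\\
Exact Approximability by Copying and Sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model with a bounded context can still carry out a long computation
if it may reread its own output. Xu et al.\ (2025) express this in their
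Approximability Theorem: over multiple rounds, a finite-window auto-regressive
Transformer approximates any Turing-computable sequence-to-sequence function.
We give a short, self-contained proof, with zero error and one Transformer for
all inputs. A token is a pair of adjacent letters of a machine configuration,
and its embedding is that pair after one machine step. The network then only
has to copy one letter from each of two tokens, and a round becomes a
left-to-right sweep over the tape. One uniform softmax head suffices, without a
feed-forward network or positional encoding, already for window size $k=1$.
\end{abstract}

\section{Introduction}

A person who can keep only a few symbols in mind can finish a long calculation
by going over the page again and again. Language models are used in a similar
way: they write out intermediate steps \citep{wei} and revise earlier drafts
\citep{madaan}. \citet{xu} study such multi-round reasoning under a limited
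context window. Their central result, the Approximability Theorem
(their Theorem~4.3), says that given a Turing-computable
$f:\Sigma^*\to\Sigma^*$ and $\epsilon>0$, some finite-window auto-regressive
Transformer, run for multiple rounds, computes $f$ up to error $\epsilon$.

Existing arguments for statements of this kind spend their effort on some or
all of three tasks: (1) converting the Turing machine into a model that suits
left-to-right generation, such as a queue machine or a Lag system, (2) building
attention patterns that locate symbols and a feed-forward network that
evaluates the transition table, and (3) controlling the numerical error that
accumulates over a run.

In this work, we show that a suitable choice of tokens removes all three. If
the head is written as an arrow between tape cells, a machine step replaces two
adjacent letters by two letters. We take these pairs as tokens and store their
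replacements in the embedding table. Generation then moves along the tape like
a pass of bubble sort, and each replacement either does nothing or is a step of
the original machine. It does not matter how many steps a pass performs, so
nothing has to be synchronized.

\textbf{Contributions.} The paper offers the following:
\begin{itemize}
\item We prove the Approximability Theorem from one vector identity and an
induction along the sweep. No earlier simulation, memorization or approximation
theorem is used.
\item The proof gives the theorem in a strong form. The answer is exact, every
window size $k\ge1$ works, and the weights and precision depend on neither the
input nor $\epsilon$.
\end{itemize}

Section~\ref{sec:related} compares the proof with earlier ones and credits its
ingredients. Section~\ref{sec:prelim} fixes the model,
Section~\ref{sec:approx} gives the construction and the theorem, and
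Section~\ref{sec:concl} concludes. Complete proofs are in
Appendices~\ref{app:copy}--\ref{app:main}. The learnability and generalization
bounds of \citet{xu} are separate results and are not treated here.

\section{Related Works}\label{sec:related}

\subsection{Turing Machine Simulation by Language Models}

\textbf{(1) Growing Windows.} \citet{perez} and \citet{merrill} simulate Turing
machines with attention over the entire history. The shortest explicit
construction that we know is that of \citet{liwang}. It quotes the simulation
of Turing machines by queue machines, fetches the front of the queue by hard
attention and a relative positional encoding, and evaluates the transition by a
feed-forward network. \citet{limaoteng} remove the positional encoding through
an intermediate machine based on token histograms. In both works the window
grows with the space used by the computation.

\textbf{(2) Fixed Windows.} \citet{cui} stress the difference between such
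growing families and one fixed system. The closest result to ours for a fixed
system is that of \citet{sdz}, who use a two-symbol context and append outputs
to a queue. They reduce Turing machines to Lag systems, where moving the head
to the right takes a signalling protocol with $O(n^3)$ iterations on a string
of length $n$. A language model is then checked against each rule of a
universal Lag system; see also \citet{lewandowski}. \citet{qiao} instead obtain
universality by combining Transformers with a memory module and external tools.

\textbf{(3) Multiple Rounds.} \citet{xu} devote a Transformer layer to each
machine step, estimate the quantization error, and give each of the $R$ rounds
an error budget $\epsilon/R$. This budget depends on the running time. We keep
their context window and use none of their lemmas.

\subsection{Origins of the Ingredients}

\textbf{Rewriting and Sweeping.} Treating machine steps as word rewriting goes
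back to \citet{post}. The arrows are the directed head notation used in the
study of busy beavers \citep{bbwiki}. A sweep is a finite-state transduction,
and iterated transductions are known to be universal; \citet{zhang} shows this
through cellular automata.

\textbf{Pairs as Tokens.} Recording a state together with the letter just read
is the idea of the textbook conversion from Mealy to Moore machines
\citep[cf.][]{hu}, and \citet{liwang} also carry the machine state inside the
token. \citet{malach} observed that token selection can supply all the
nonlinearity a predictor needs, using linear predictors whose size grows with
the computation. Our contribution is to combine these ideas so that the
simulation needs no intermediate machine and the network only copies.

\section{Preliminary}\label{sec:prelim}

Fix a finite alphabet $\Sigma$. A model has a finite vocabulary
$\mathcal V\supseteq\Sigma$, with three distinct tokens $\BOS,\EOS,\STOP$
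outside $\Sigma$.

\textbf{Context Window.} Following \citet[Section~3]{xu}, a model with window
size $k$ and input $x$ chooses its $t$-th output token $y_t$ from the context
\[
c_t=\bigl(x_{\max(1,t-k)}^{t-1},\ y_{\max(1,t-k)}^{t-1}\bigr),
\qquad x_a^b=(x_a,\dots,x_b).
\]
We pad inputs by $x_i=\EOS$ for $i>|x|$. The context $c_1$ is empty, and we put
$y_1=\BOS$.

\textbf{Transformer.} A one-layer, one-head Transformer embeds the tokens of
$c_t$ as $X_1,\dots,X_n\in\mathbb R^d$ by a table $E$, with $X_n=E(y_{t-1})$
last, and computes
\[
H=X_n+\sum_{j=1}^n a_jW_VX_j,\qquad
(a_j)_j=\operatorname{softmax}
\Bigl(\langle W_QX_n,W_KX_j\rangle/\sqrt d+m_j\Bigr)_j .
\]
As in \citet[Appendix~A]{xu}, $m_j\in\{0,-\infty\}$ is a mask that depends only
on position. A linear output layer turns $H+\mathrm{FFN}(H)$ into logits, and
$y_t$ is the token with the largest logit. Our proof holds with or without
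layer normalization after the two residual additions.

\begin{definition}[Multi-round process]
A \emph{round} generates tokens up to and including the first $\EOS$ or
$\STOP$. The \emph{process} on $x\in\Sigma^*$ starts from $y^{(0)}=x$, and
$y^{(r)}$ is the output of a round with input $y^{(r-1)}$. It ends when $\STOP$
is generated. Its \emph{answer} is the longest block of tokens from $\Sigma$
directly before $\STOP$.
\end{definition}

Thus each output is handed to the next round unchanged. As in \citet{xu}, whose
rounds hold machine configurations, the model may write working symbols as well
as letters of $\Sigma$.

\section{Approximability}\label{sec:approx}

\subsection{One Round Sweeps a Rewriting Rule over the Tape}

\textbf{The Machine.} Let $M$ be a deterministic Turing machine for $f$, with
one two-way infinite tape, blank $\bl$, and transition function $\delta$ with
moves $\mathsf L,\mathsf R$. It starts in state $q_0$ on the first cell of $x$.
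After $T(x)$ steps it reaches its halting state $q_*$ on the first cell of
$f(x)$, with the rest of the tape blank. (For an empty word, it scans a blank.)

We let $M$ finish by reading out its result. Add states $g,h$, a symbol $\#$,
and, for $a\in\Sigma$, the transitions
\begin{gather*}
\delta(q_*,a)=(q_*,a,\mathsf R),\qquad \delta(q_*,\bl)=(g,\#,\mathsf L),\\
\delta(g,a)=(g,a,\mathsf L),\qquad \delta(g,\bl)=(h,\bl,\mathsf R),\qquad
\delta(h,a)=(h,a,\mathsf R).
\end{gather*}
Now $M$ appends $\#$ to $f(x)$ and walks back. At step $T(x)+2|f(x)|+2$ it
enters $h$ by a right move, and it then crosses $f(x)$ and halts on $\#$. We
also add a second blank $\fin$, which is read like $\bl$ and never written:
$\delta(q,\fin)=\delta(q,\bl)$. Let $\Gamma$ and $Q$ be the resulting tape
alphabet and state set.

\textbf{The Rule.} We write the head as an arrow that stands between two cells
and points at the scanned one. The \emph{letters} are
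$A=\Gamma\cup\{\rh q,\lh q:q\in Q\}$. Define
$\rho=(\rho_1,\rho_2):A^2\to A^2$ by
\begin{equation}\label{eq:rule}
\rho(\rh q,a)=\rho(a,\lh q)=
\begin{cases}
(b,\rh p)&\text{if }\delta(q,a)=(p,b,\mathsf R),\\
(\lh p,b)&\text{if }\delta(q,a)=(p,b,\mathsf L).
\end{cases}
\end{equation}
Also put $\rho(\rh{q_0},\#)=(\bl,\bl)$, which causes no conflict because
$\delta(q_0,\#)$ is undefined. All other pairs are fixed by $\rho$.

\textbf{The Tokens.} The vocabulary is $\mathcal V=A^2$. The pair $(\rh h,a)$
serves as the token $a\in\Sigma$, and
\[
\BOS=(\#,\rh{q_0}),\qquad \EOS=(\fin,\fin),\qquad \STOP=(\rh h,\#).
\]

\begin{lemma}[Copying]\label{lem:copy}
For every $k\ge1$, there is a one-layer, one-head Transformer $\mathcal T$ with
window size $k$, dimension $2|A|$ and fixed precision whose predictions for
$t\ge2$ are
\begin{equation}\label{eq:next}
y_t=\bigl(\rho_2(y_{t-1}),\ \rho_1(x_{t-1})\bigr).
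\end{equation}
\end{lemma}

To interpret \eqref{eq:next}, define a \emph{sweep} of an infinite word
$w_0w_1w_2\cdots$ over $A$ as follows. Stage $i=1,2,\dots$ reads the pair
currently in positions $i-1,i$ and replaces it by its image under $\rho$. For a
padded token sequence $x$, write $\word(x)=\rho_1(x_1)\rho_1(x_2)\cdots$.

\begin{lemma}[Sweeping]\label{lem:sweep}
Run a round of $\mathcal T$ on input $x$ alongside the sweep of
$\rh{q_0}\,\word(x)$. Each generated token $y_{i+1}$, $i\ge1$, is the pair read
at stage $i$. Hence $\rho_1(y_{i+1})$ is the letter that the sweep leaves in
position $i-1$.
\end{lemma}

A round is therefore a transcript of a sweep, from which the next round can
read the updated tape. Lemmas~\ref{lem:copy} and~\ref{lem:sweep} are proved in
Appendices~\ref{app:copy} and~\ref{app:sweep}.

\subsection{Multiple Rounds Compute the Function Exactly}

\begin{theorem}[Approximability]\label{thm:main}
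Let $f:\Sigma^*\to\Sigma^*$ be Turing-computable and let $k\ge1$. There is an
auto-regressive Transformer with window size $k$ whose multi-round process ends
on every $x\in\Sigma^*$, after $R\le T(x)+2|f(x)|+2$ rounds, with
\[
y^{(R)}=z\ f(x)\ \STOP,\qquad z\in(\mathcal V\setminus\Sigma)^*.
\]
Its answer is exactly $f(x)$. In particular, it approximates $f$ within every
$\epsilon>0$, for any distance on sequences.
\end{theorem}

The reason is that every sweep meets the head and advances $M$. Once $M$ enters
$h$, the head travels with the sweep, and the pairs read are the tokens of
$f(x)$. Appendix~\ref{app:main} gives the proof. For example, if $q_0=q_*$, so
that $f$ is the identity, the one-letter input $a$ gives
\begin{align*}
y^{(1)}&=\BOS\ (\rh{q_0},a)\ (\rh{q_0},\fin)\ (\#,\fin)\ \EOS,\\
y^{(2)}&=\BOS\ (\rh{q_0},\#)\ (\bl,a)\ (a,\lh g)\ (a,\#)\ (\#,\fin)\ \EOS,\\
y^{(3)}&=\BOS\ (\rh{q_0},\#)\ (\bl,\bl)\ (\bl,\bl)\ (\bl,\lh g)\ a\ \STOP.
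\end{align*}

The prefix $z$ is forced by the definition of $c_t$, whatever model is used. By
induction on the round, the first $m$ tokens of every round depend only on the
first $m$ input letters. If the last round always had length at most $m$, two
inputs sharing those letters would stop in the same round with the same answer.
So, for $|\Sigma|\ge2$, even returning the last letter of the input requires
prefixes of unbounded length.

\section{Conclusion}\label{sec:concl}

\textbf{Findings.} Multi-round approximability follows from two observations. A
Turing machine step rewrites two adjacent letters, and attention with a
residual connection can copy one letter from each of two tokens. Since every
prediction is exact, there is no error to propagate between rounds.

\textbf{Practical Insights.} In this construction the program is held in the
embedding table and the memory in the previous round's output. The price is a
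vocabulary of $(|\Gamma|+2|Q|)^2$ tokens and up to one round per machine step.
Greater depth or a longer window may reduce these costs, but neither is needed
for universality.

\appendix

\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

\begin{proof}
Work in $\mathbb R^A\times\mathbb R^A$, and let $e_a$ be the one-hot vector of
the letter $a$. Set
\[
E(v)=\bigl(e_{\rho_1(v)},e_{\rho_2(v)}\bigr),\qquad W_Q=W_K=0,\qquad
W_V(\alpha,\beta)=(-2\alpha,0),\qquad \mathrm{FFN}=0.
\]
For $k=1$ the context consists of $u=x_{t-1}$ and $v=y_{t-1}$, and no mask is
needed. For $k>1$, mask all other positions. The two attention weights equal
$\frac12$, so
\[
H=E(v)+\tfrac12W_VE(u)+\tfrac12W_VE(v)
 =\bigl(-e_{\rho_1(u)},\ e_{\rho_2(v)}\bigr).
\]
Let the output layer, on input $(\alpha,\beta)$, give the token $(a,b)$ the
logit $\beta_a-\alpha_b$. At $H$ this is
$\mathbf 1[a=\rho_2(v)]+\mathbf 1[b=\rho_1(u)]$, which equals $2$ for the token
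in \eqref{eq:next} and is at most $1$ for every other token.

All weights and activations lie in $\{0,\frac12,\pm1,\pm2\}$, so the
computation is exact in fixed precision. If layer normalization is present,
give it unit gain and zero bias. Since $H$ has mean $0$ and norm $\sqrt2$,
normalization only multiplies it by a positive constant. The logit gap remains
a positive constant, so a fixed precision again suffices.
\end{proof}

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

\begin{proof}
We use induction on $i$. Just before stage $i$, position $i$ is untouched and
holds $\rho_1(x_i)$. Position $i-1$ holds $\rho_2(y_i)$: for $i=1$ because
$\rho_2(\BOS)=\rh{q_0}$, and for $i>1$ because stage $i-1$ read $y_i$. By
\eqref{eq:next}, stage $i$ reads $y_{i+1}$. It writes $\rho_1(y_{i+1})$ in
position $i-1$, which no later stage touches.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

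\begin{proof}
Take $\mathcal T$ from Lemma~\ref{lem:copy}, and view its rounds as sweeps by
Lemma~\ref{lem:sweep}. Consider words $u\,\fin\fin\cdots$ in which $u$ is finite
and has exactly one arrow and no $\fin$. Such a word describes a configuration
of $M$, with blanks understood on its left. Call the word \emph{valid} if this
configuration occurs in the run of $M$ on $x$.

Apply $\rho$ to two adjacent letters of a valid word. If they are the arrow and
the letter it points at, and $M$ has not halted, then \eqref{eq:rule} performs
the next step of $M$. Otherwise nothing changes: the extra rule for
$(\rh{q_0},\#)$ cannot apply, as $M$ scans $\#$ only in state $h$. A step writes
no $\fin$ and can overwrite only the first one, so the word stays valid.

\textbf{Each round resumes the run.} Since $\rho_1(\rh h,a)=a$ for $a\in\Sigma$
and $\rho_1(\EOS)=\fin$, round $1$ sweeps $\rh{q_0}\,x\,\fin\fin\cdots$, the
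initial configuration. Suppose a round ends with $\EOS$, with output $y$ and
valid current word $w$. The last pair read was $(\fin,\fin)$, so $w$ has only
$\fin$ from there on. Lemma~\ref{lem:sweep} and $\rho_1(\BOS)=\#$ give
$\word(y)=\#\,w$. The next round therefore sweeps $\rh{q_0}\,\#\,w$. Its first
stage turns this into $\bl\,\bl\,w$, a valid word for the same configuration
as $w$.

\textbf{Each round makes progress.} Consider a round that begins before $M$ has
entered $h$. At the start of round $1$, or after the first stage of a later
round, the arrow and the letter it points at form a pair that is still to be
read. This pair precedes every pair $(\fin,\fin)$, so the sweep reaches it and
$M$ makes a step. The round is also finite: $M$ makes only finitely many steps,
and once the word stops changing the sweep reaches $(\fin,\fin)$, unless it has
already ended with $\STOP$.

\textbf{The last round prints the answer.} It follows that some round
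$R\le T(x)+2|f(x)|+2$ performs the step that enters $h$. No token generated up
to that point contains $\rh h$, so none lies in $\Sigma\cup\{\STOP\}$. This step
is a right move, as are all later ones, and a right move leaves the arrow in
the first position of the next pair to be read. Writing $f(x)=a_1\cdots a_n$,
the next tokens are thus
\[
(\rh h,a_1),\ \dots,\ (\rh h,a_n),\ (\rh h,\#),
\]
that is, $f(x)$ followed by $\STOP$.
\end{proof}

\end{document}
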